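# Power curves of maximum a posteriori tests in statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the power of maximum a posteriori (MAP) tests for the sign of a feature $\langle\varphi,u^\dagger\rangle$ in a linear inverse problem. The best bounds of Kretschmann and Werner (2025) need a prior tuned to the truth or to the size of the feature. We prove that one prior can serve all feature sizes. For every compact operator, bounded closed convex source set and noise level, the power curve of any sequential test for the drift of a Brownian motion is guaranteed by a MAP test of the same level. Under spectral source conditions and for generic features, no test can guarantee any other curve at all small noise levels, up to a factor $e/(e-1)$ in the error probabilities. This yields an exact integral test for the critical values with which the minimax power is attainable at all large feature sizes at once. We also bound the level and power of a MAP test whose Gaussian prior is chosen from the data being tested.

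## 1 Introduction

### 1.1 Set-up

Let $T:\mathcal X\to\mathcal Y$ be a linear operator between real separable Hilbert spaces, $Z$ Gaussian white noise on $\mathcal Y$, and $\sigma>0$. The data
$$Y=Tu^\dagger+\sigma Z \tag{1.1}$$
consist of the variables $Y(g)=\langle Tu^\dagger,g\rangle+\sigma Z(g)$, $g\in\mathcal Y$. For a given $\varphi\in\mathcal X$, the testing problem is
$$H:\langle\varphi,u^\dagger\rangle\le0\qquad\text{vs.}\qquad K:\langle\varphi,u^\dagger\rangle>0. \tag{1.2}$$

**Assumption 1.** $T$ is compact, and $u^\dagger$ lies in a known bounded, closed, convex set $\mathcal U$ that meets both $H$ and $K$.

Write $\mathcal U_H=\{u\in\mathcal U:\langle\varphi,u\rangle\le0\}$, and let $\mathbb P_u$ be the law of $Y$ for $u^\dagger=u$. Its density with respect to $\mathbb P_0$ is
$$L(u)=\exp\big(\sigma^{-2}Y(Tu)-\tfrac12\sigma^{-2}\|Tu\|^2\big).$$
Tests $\Psi$ take values in $[0,1]$. A test has *level* $\alpha\in(0,1)$ if $\mathbb E_u\Psi\le\alpha$ on $\mathcal U_H$, and its *power* at $u$ is $\mathbb E_u\Psi$. The standard normal distribution function is denoted by $Q$.

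### 1.2 Inference for features

Global signal detection in (1.1) is treated in [11], and multiscale inference for features in $\operatorname{ran}T^*$ in [15]. Kretschmann, Wachsmuth and Werner [13] reach general features through *regularized tests*, which reject when a linear statistic $Y(\Phi)$ exceeds a constant.

For a single convex alternative, the minimax test is classical: it is the likelihood ratio test of a closest pair of points [5, 9]. The corresponding theory for linear functionals is due to Donoho [6]. Armstrong and Kolesár [2] derive from it one-sided procedures that are exactly optimal at one prescribed power. The optimal test changes with the prescribed power, so these results do not say which power *curves* one test can guarantee.

Maxima over scales and iterated logarithms are familiar from adaptive nonparametric testing [19, 7]. Closest to our problem is the work of Armstrong [1], which determines, up to constants, the rate for testing a regression function at a point when the smoothness is unknown.

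### 1.3 Bayesian tests

Given a prior, the *MAP test* of Kretschmann and Werner [14] rejects if $K$ has larger posterior probability than $H$. For a prior $\mathcal N(m_0,C_0)$ with positive definite trace class $C_0$, this happens exactly when
$$Y(\Phi_{\rm MAP})>\langle m_0,T^*\Phi_{\rm MAP}-\varphi\rangle,\qquad \Phi_{\rm MAP}=(TC_0T^*+\sigma^2\mathrm{Id})^{-1}TC_0\varphi, \tag{1.3}$$
see [14, Theorem 2.3].

That paper has two principal results on power. The first [14, Section 2.2] states that priors depending on $u^\dagger$ approach the power of the best regularized test. The second [14, Section 3.1] concerns an injective Hilbert–Schmidt operator and the source set
$$\mathcal U=\{(T^*T)^{\nu/2}w:\|w\|\le\rho\},\qquad \nu,\rho>0. \tag{1.4}$$
Put $x=\langle\varphi,u^\dagger\rangle/\|\varphi\|$. For a Gaussian prior tuned to an expected value $x_0$ of $x$, the lower bound given there for the power is
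$$Q\left(Q^{-1}(\alpha)+\frac{\big(x-\frac{x_0}{\nu+1}\big)\big(\frac{x_0}{\nu+1}\big)^{1/\nu}}{\sigma(2\rho)^{1/\nu}}\right).$$
The oracle choice $x_0=x$ turns this into
$$Q\big(Q^{-1}(\alpha)+c_\nu R\big),\qquad R=\frac{x^{1+1/\nu}}{\sigma(2\rho)^{1/\nu}},\qquad c_\nu=\frac{\nu}{(\nu+1)^{1+1/\nu}}<1. \tag{1.5}$$
Non-Gaussian priors are left open in [14], and so is a theory for priors chosen from the sample being tested.

### 1.4 Our contribution and outline

Our main result is Theorem 2.4 in Section 2. It converts any sequential test for a Brownian drift into a MAP test with the same level and at least the same power curve. The prior does not depend on $u^\dagger$, and no constant is lost at any noise level. Section 2 also shows that an oracle Gaussian prior attains, rather than approaches, the optimal power among all tests.

Section 3 treats the source set (1.4). There, one prior replaces the oracle bound (1.5) by
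$$Q\big(R-(1+o(1))\sqrt{2\log\log R}\big),\qquad R\to\infty.$$
Theorem 3.3 is the converse of the main result, up to a factor $e/(e-1)$ in the error probabilities. We deduce that the constant $2$ under the root is sharp when the signal is measured on the minimax scale, and that no fixed Gaussian prior has a comparable guarantee on that scale. Theorem 3.6 gives an explicit one sample test. Section 4 lists what remains open.

## 2 Power of maximum a posteriori tests

Assumption 1 is in force throughout. We give $\mathcal U$ the weak topology, in which it is compact and metrizable. Since $T$ is compact and $\mathbb E_0[L(u)L(u')]=\exp(\sigma^{-2}\langle Tu,Tu'\rangle)$, the map $L:\mathcal U\to L^2(\mathbb P_0)$ is continuous and bounded.

Let $\bar\xi=\max_{u\in\mathcal U}\langle\varphi,u\rangle$. For $\xi\le\bar\xi$, put $\mathcal U_\xi=\{u\in\mathcal U:\langle\varphi,u\rangle\ge\xi\}$, and define
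$$\delta(\xi)=\operatorname{dist}(T\mathcal U_\xi,T\mathcal U_H),\qquad d(u)=\frac{\operatorname{dist}(Tu,T\mathcal U_H)}{\sigma},\qquad r(u)=\frac{\delta(\langle\varphi,u\rangle)}{\sigma}.$$
The function $\delta$ is nondecreasing and convex, and it vanishes for $\xi\le0$. It is lower semicontinuous by compactness, hence continuous.

### 2.1 Gaussian priors for a single alternative

The minimax test in the next theorem is the classical one [5, 9]. What we add is that it always comes from a Gaussian prior.

**Theorem 2.1.** *Let $\mathcal K\subseteq\mathcal U$ be nonempty, closed and convex with $D=\min_{\mathcal K}d>0$. There is a nondegenerate Gaussian prior whose MAP test has level $\alpha$ and power at least $Q(Q^{-1}(\alpha)+D)$ on $\mathcal K$. No level $\alpha$ test has larger minimal power on $\mathcal K$.*

*Proof.* Choose $u_0\in\mathcal U_H$ and $u_1\in\mathcal K$ such that $v=u_1-u_0$ has $\|Tv\|=\sigma D$. Put $\Phi=Tv/\|Tv\|$. By the projection inequality, $\langle T(u-u_0),\Phi\rangle$ is at most $0$ on $\mathcal U_H$ and at least $\sigma D$ on $\mathcal K$. Hence the test that rejects for
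$$Y(\Phi)>\langle Tu_0,\Phi\rangle+\sigma Q^{-1}(1-\alpha)$$
has the stated level and power. It is optimal by the Neyman–Pearson lemma for $u_0$ against $u_1$.

Since $\langle\varphi,v\rangle>0$, the element $y=\varphi-aT^*Tv$ satisfies $\langle y,v\rangle>0$ for small $a>0$. Let $P$ be the orthogonal projection onto $y^\perp$, let $C_1$ be positive definite and trace class, and set
$$C_0=\frac{a\sigma^2}{\langle y,v\rangle}\langle\cdot,v\rangle v+PC_1P.$$
This operator is trace class. It is positive definite because no nonzero multiple of $y$ is orthogonal to $v$. From $C_0y=a\sigma^2v$ we get $TC_0\varphi=a(TC_0T^*+\sigma^2\mathrm{Id})Tv$, so $\Phi_{\rm MAP}=aTv$. The threshold in (1.3) equals $-\langle m_0,y\rangle$, which can be given any value. ∎

The choice $\mathcal K=\{u^\dagger\}$ gives a Gaussian MAP test that is most powerful at $u^\dagger$ among all level $\alpha$ tests. The choice $\mathcal K=\mathcal U_\xi$ shows that the minimax power at the feature size of $u$ is
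$$Q\big(Q^{-1}(\alpha)+r(u)\big). \tag{2.1}$$

**Remark 2.2.** In general, $C_0$ cannot be taken to commute with $T^*T$. Let $T=\operatorname{diag}(1,2)$ on $\mathbb R^2$, $\varphi=(1,0)$, $u^\dagger=(1,2)$, and let $\mathcal U$ be the unit ball of $\|u\|_{\mathcal V}=|u_1|+|u_2-2u_1|$. The criterion minimized in [13, 14] is
$$J(\Phi)=\big(\|T^*\Phi-\varphi\|_{\mathcal V'}-\langle\Phi,Tu^\dagger\rangle\big)/\|\Phi\|.$$
Diagonal covariances give $\Phi_{\rm MAP}=(\theta,0)$ with $0<\theta<1$, hence $J=1/\theta-2>-1$, whereas $J((1,2)/5)=-\sqrt5$. So the approximation theorem of [14, Section 2.2], which is stated for commuting covariances, needs a further hypothesis. The variances chosen in its proof can be negative.

### 2.2 One prior for all feature sizes

Let $W$ be a standard Brownian motion with respect to some filtration, and let $\Lambda_t=\exp(W_t-t/2)$.

**Definition 2.3.** A *sequential test of level $\alpha$* is a stopping time $\tau\in[0,\infty]$ with $\mathbb P[\tau<\infty]\le\alpha$. Its *power curve* is
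$$\beta_\tau(r)=\mathbb E[\Lambda_{r^2};\,\tau\le r^2],\qquad r\ge0.$$
A *signal strength* is a function $s:\mathcal U\to[0,\infty)$ with $s\le d$ whose superlevel sets $\{s\ge a\}$ are closed and convex.

Thus $\beta_\tau(r)$ is the probability that drift $0$ has been rejected by time $r^2$ when the true drift is $1$. The curve is nondecreasing and right-continuous, and it stays below $1$ if $\alpha<1$. The main example of a signal strength is $s=r$.

**Theorem 2.4.** *Let $s$ be a signal strength, and let $\tau>0$ be a sequential test of level $\alpha$. Then there is a prior on $\mathcal U$ whose MAP test has level $\alpha$ and satisfies*
$$\mathbb P_u[\Psi_{\rm MAP}(Y)=1]\ge\beta_\tau(s(u))\qquad\text{for all }u\in\mathcal U. \tag{2.2}$$

The data are observed only once here, and the role of time is played by the squared signal strength. A Neyman–Pearson test at one fixed time reproduces (2.1) at one feature size. Other stopping times spread the level over many sizes.

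The core of the proof is a comparison of Bayes risks. Its proof combines stochastic localization [8] with an interpolation through a nested recursion, in the manner of Guerra's bound for spin glasses [10].

**Lemma 2.5.** *Let $s$ be a signal strength and $\tau$ a sequential test of level $\alpha$. Let $\Pi_0$ and $\Pi_1$ be finite measures on $\mathcal U_H$ and $\mathcal U$, respectively, and put $p_i=\int L\,\mathrm d\Pi_i$. Then*
$$\mathbb E_0\min(p_0,p_1)\le\alpha\,\Pi_0(\mathcal U_H)+\int\big(1-\beta_\tau(s(u))\big)\,\Pi_1(\mathrm du).$$

*Proof.* We may assume that $\sigma=1$, that $\Pi_1\ne0$, and that $\Pi_0$ has mass $1$. Replace each $\Pi_i$ by the empirical measure of $N$ independent draws, scaled to the same mass. This preserves the right hand side in expectation and approximates $p_i$ with mean square error $O(1/N)$. So it suffices to treat measures of finite support.

Let $0\le t_1<\dots<t_n$ be the values of $s^2$ on the support of $\Pi_1$. Put $t_0=0$ and $\Delta_k=t_k-t_{k-1}$. For $j\ge1$, let $\Pi^{(j)}$ be the restriction of $\Pi_1$ to $\{s^2=t_j\}$, and let $\pi_j$ be its mass. Put $\Pi^{(0)}=\Pi_0$ and $\pi=(\pi_1,\dots,\pi_n)$.

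*Step 1: a smoothed stopping problem.* Fix $\varepsilon>0$ and a concave, nondecreasing $C^2$ function $f$ on $[0,\infty)$ with bounded derivatives and
$$\min(1,y)\le f(y)\le\min(1,y)+\varepsilon.$$
For $v\in[0,1]$ and $x\in(0,\infty)^n$, define $V_{n+1}=0$ and, for $k=n,\dots,1$,
$$G_k(v,x)=x_k+V_{k+1}(v,x),\qquad V_k(v,x)=\mathbb E\,f\big(G_k(v,\Lambda_{v\Delta_k}x)\big).$$
Both functions depend on $x$ only through $x_k,\dots,x_n$, and they are nondecreasing in these variables. Backward induction gives
$$V_1(0,x)\ge\min(1,x_1+\dots+x_n). \tag{2.3}$$

Let $A_0$ be the sure event, $A_k=\{\tau>t_k\}$ for $k\geq1$, and $b_k=\mathbb E[V_k(1,\Lambda_{t_{k-1}}\pi);A_{k-1}]$. Independence of the increments of $W$ gives $b_k=\mathbb E[f(G_k(1,\Lambda_{t_k}\pi));A_{k-1}]$. Use $f\le1+\varepsilon$ on $A_{k-1}\setminus A_k$ and $f(y)\le y+\varepsilon$ on $A_k$. Then
$$b_k\le\varepsilon+\mathbb P[A_{k-1}\setminus A_k]+\pi_k\mathbb E[\Lambda_{t_k};A_k]+b_{k+1}.$$
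Summing over $k$ yields
$$V_1(1,\pi)\le n\varepsilon+\alpha+\sum_{k=1}^n\pi_k\big(1-\beta_\tau(\sqrt{t_k})\big). \tag{2.4}$$

*Step 2: a differential inequality.* Let $\mathcal B=\frac12\sum_{i,j}x_ix_j\partial_i\partial_j$ be the generator of $t\mapsto\Lambda_tx$. Consider the class of $C^{1,2}$ functions $F(v,x)$ that are bounded, together with these derivatives, by a polynomial in $|x|$. The class is stable under composition of nonnegative members with $f$. Since $\Lambda_t$ has all moments, it is also stable under $F\mapsto\mathbb EF(v,\Lambda_{v\Delta}x)$, and Itô's formula gives
$$\partial_v\,\mathbb EF(v,\Lambda_{v\Delta}x)=\mathbb E\big[(\partial_vF+\Delta\mathcal BF)(v,\Lambda_{v\Delta}x)\big]. \tag{2.5}$$
In particular, all $G_k$ and $V_k$ belong to the class.

Fix vectors $h_1,\dots,h_n\in\mathcal Y$ such that
$$\Big\|\sum_{j\ge k}c_jh_j\Big\|^2\ge t_k\Big(\sum_{j\ge k}c_j\Big)^2\qquad\text{for all }k\ge1\text{ and all }c_j\ge0, \tag{2.6}$$
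and define
$$\mathcal D_k=\tfrac12\sum_{i,j}\langle h_i,h_j\rangle x_ix_j\partial_i\partial_j-t_k\mathcal B-\partial_v.$$
We claim that $\mathcal D_{k-1}V_k\le0$ for $k=1,\dots,n+1$. This is trivial for $k=n+1$. Suppose that $\mathcal D_kV_{k+1}\le0$. The operators $x_ix_j\partial_i\partial_j$ commute with dilations of $x$, so (2.5) gives
$$\mathcal D_{k-1}V_k(v,x)=\mathbb E\big[\mathcal D_k(f\circ G_k)(v,\Lambda_{v\Delta_k}x)\big].$$
Put $c_j=x_j\partial_jG_k$. These numbers are nonnegative, and they vanish for $j<k$. By the chain rule and $\mathcal D_kx_k=0$,
$$\mathcal D_k(f\circ G_k)=f'(G_k)\,\mathcal D_kV_{k+1}+\tfrac12f''(G_k)\Big(\Big\|\sum_{j\ge k}c_jh_j\Big\|^2-t_k\Big(\sum_{j\ge k}c_j\Big)^2\Big)\le0.$$
This proves the claim. In particular, $\mathcal D_0V_1\le0$ whenever (2.6) holds.

*Step 3: interpolation.* Let $B$ be a standard Brownian motion in a finite-dimensional subspace of $\mathcal Y$ containing the images of both supports under $T$. For $j=0,\dots,n$ and $\theta\in[0,1]$, put
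$$q_j(\theta)=\int\exp\big(\langle B_\theta,Tu\rangle-\tfrac\theta2\|Tu\|^2\big)\,\Pi^{(j)}(\mathrm du).$$
Then $(q_0(1),\sum_{j\ge1}q_j(1))$ has the law of $(p_0,p_1)$ under $\mathbb P_0$. Moreover, $\mathrm dq_j=q_j\langle m_j,\mathrm dB\rangle$, where $m_j(\theta)$ is a convex combination of the points $Tu$, $u\in\operatorname{supp}\Pi^{(j)}$.

By convexity, $m_0\in T\mathcal U_H$, and every convex combination of $m_k,\dots,m_n$ lies in $T\{s\ge\sqrt{t_k}\}$. Since $s\le d$, the vectors $h_j=m_j-m_0$ satisfy (2.6) at all times.

The ratios $X_j=q_j/q_0$ obey $\mathrm dX_j=X_j\langle h_j,\mathrm dB-m_0\,\mathrm d\theta\rangle$. Apply Itô's formula to
$$M_\theta=q_0(\theta)\,V_1(1-\theta,X(\theta)).$$
The drift terms containing $m_0$ cancel against the covariation with $q_0$. The remaining drift is $q_0\mathcal D_0V_1\le0$, evaluated with the current $h_j$. So $M$ is a nonnegative local supermartingale, and (2.3) gives
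$$\mathbb E_0\min(p_0,p_1)\le\mathbb EM_1\le M_0=V_1(1,\pi).$$
Now use (2.4) and let $\varepsilon\to0$. ∎

The prior is now found as a least favourable one, following Wald [20].

*Proof of Theorem 2.4.* The function $b=\beta_\tau\circ s$ is upper semicontinuous and smaller than $1$. If $b\equiv0$, any prior on $\mathcal U_H$ will do, so assume otherwise.

The tests form a weak-$*$ compact convex subset of $L^\infty(\mathbb P_0)$. Among those with $\mathbb E_u\Psi\ge b(u)$ on $\mathcal U$, choose $\Psi^*$ minimizing $\max_{\mathcal U_H}\mathbb E_u\Psi$, and call the minimum $\alpha^*$. On the disjoint union of $\mathcal U_H$ and $\mathcal U$, define $g_\Psi(u)$ as $\mathbb E_u\Psi-\alpha^*$ on the first part and as $b(u)-\mathbb E_u\Psi$ on the second. Then $g_{\Psi^*}\le0$, and $\max g_\Psi\ge0$ for every $\Psi$ by the minimality of $\alpha^*$.

For probability measures $\Pi$ on this compact space, $\int g_\Psi\,\mathrm d\Pi$ is affine in both arguments, continuous in $\Psi$ and upper semicontinuous in $\Pi$. Sion's minimax theorem [17] therefore allows us to exchange $\min_\Psi$ and $\max_\Pi$. We obtain a probability measure, with parts $\Pi_0$ and $\Pi_1$, under which every $g_\Psi$ has a nonnegative integral. It follows that $g_{\Psi^*}=0$ almost everywhere, and that $\Psi^*$ minimizes $\mathbb E_0[\Psi p_0+(1-\Psi)p_1]$. Hence
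$$\mathbb E_0\min(p_0,p_1)=\alpha^*\Pi_0(\mathcal U_H)+\int(1-b)\,\mathrm d\Pi_1.$$
Since $b<1$, this forces $\Pi_0\ne0$. Lemma 2.5 now gives $\alpha^*\le\alpha$.

It remains to identify $\Psi^*$ as a MAP test. As $\Psi^*\ne0$, we have $b(u)=\mathbb E_u\Psi^*>0$ for $\Pi_1$-almost all $u$. Because $\beta_\tau(0)=0$, the measure $\Pi_1$ is concentrated on $\{d>0\}$, which lies in $K$. So the MAP test of the prior $\Pi_0+\Pi_1$ is $\mathbf 1\{p_1>p_0\}$. It agrees almost surely with $\Psi^*$ outside $E=\{p_0=p_1\}$.

Finally, $\mathbb P_0[E]=0$. To see this, let $y_1,y_2,\dots$ be the coordinates of $Y$ in an orthonormal basis. For each $m$ and almost every $(y_k)_{k>m}$, the function $p_1-p_0$ is real analytic in $(y_1,\dots,y_m)$. So $E$ has conditional probability $0$ or $1$ given $(y_k)_{k>m}$, and Kolmogorov's zero–one law gives $\mathbb P_0[E]\in\{0,1\}$. If the value were $1$, the mixtures $\int\mathbb P_u\,\Pi_i(\mathrm du)$ would coincide. Comparing characteristic functionals, the images of $\Pi_0$ and $\Pi_1$ under $T$ would coincide too. But the first is a nonzero measure on $T\mathcal U_H$, and the second gives this set no mass. ∎

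## 3 Performance under a spectral source condition

**Assumption 2.** $T$ is compact and injective, $\varphi\ne0$, and $\mathcal U$ is given by (1.4).

This implies Assumption 1. We write $S=\rho T(T^*T)^{\nu/2}$ and $\psi=\rho(T^*T)^{\nu/2}\varphi$. Each $u\in\mathcal U$ then corresponds to a $w$ in the unit ball with $Tu=Sw$ and $\langle\varphi,u\rangle=\langle\psi,w\rangle$.

### 3.1 A priori choice of the prior

Put $\ell(y)=1+\log y$ and $\Gamma(y)=\ell(y)\,\ell(\ell(y))^2$. For $r\ge1$, let $z_\alpha(r)$ be the smallest $z\ge2$ with $5\alpha e^{z^2/2}\ge6z\Gamma(r)$. This function is continuous, and $z_\alpha(r)\sim\sqrt{2\log\log r}$ as $r\to\infty$.

**Corollary 3.1.** *Let Assumption 2 hold, and let $R$ be as in (1.5). For each of the two bounds below there is a prior, independent of $u^\dagger$, whose MAP test has level $\alpha$ and, at every $u^\dagger\in\mathcal U$ in $K$, power at least*
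$$Q\Big(\frac R2+\frac{\log\alpha}R\Big)+\frac1\alpha Q\Big(-\frac R2+\frac{\log\alpha}R\Big), \tag{3.1}$$
$$Q\big(R-z_\alpha(R)\big)\qquad\text{if }R\ge z_\alpha(R). \tag{3.2}$$
*With $r(u^\dagger)$ in place of $R$, both bounds hold under Assumption 1 alone whenever $r(u^\dagger)>0$.*

*Proof.* For $h\in\mathcal U-\mathcal U$, the interpolation inequality gives $\|h\|\le\|Th\|^{\nu/(\nu+1)}(2\rho)^{1/(\nu+1)}$. Hence $r(u^\dagger)\ge R$. By Theorem 2.4 and monotonicity, it suffices to find sequential tests whose curves satisfy these bounds.

For (3.1), stop when $\Lambda_t$ reaches $1/\alpha$. The level is $\alpha$ by Ville's inequality. The curve (3.1) is the first passage distribution, at time $R^2$, of a Brownian motion with drift $1/2$ through $\log(1/\alpha)$.

For (3.2), we use a mixture of Robbins and Siegmund [16]. Stop when
$$N_t=\int_0^1e^{aW_t-a^2t/2}\frac{\mathrm da}{a\Gamma(1/a)}$$
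reaches $1/\alpha$. This is a continuous positive martingale with $N_0=1$, so $\tau>0$ and the level is $\alpha$. If $z=z_\alpha(r)\le r$ and $W_{r^2}\ge rz$, then restricting the integral to $ar\in[z-1,z]$ gives
$$N_{r^2}\ge\frac{e^{z^2/2}}{z\Gamma(r)}\int_0^1e^{-y^2/2}\,\mathrm dy\ge\frac{5e^{z^2/2}}{6z\Gamma(r)}\ge\frac1\alpha. \tag{3.3}$$
Under drift $1$, the event $W_{r^2}\ge rz$ has probability $Q(r-z)$. ∎

Thus the factor $c_\nu$ in (1.5) becomes $1$, and the oracle is no longer needed. The gain is already large at moderate $R$. The table evaluates the formulas for $\nu=1$ and $\alpha=0.1$, the values used in the simulations of [14].

| $R$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bound (1.5), prior tuned to each $R$ | 0.15 | 0.22 | 0.30 | 0.39 | 0.49 |
| Bound (3.1), one prior | 0.06 | 0.60 | 0.88 | 0.97 | 0.99 |

### 3.2 Optimality of the bounds

**Assumption 3.** $T$ and $\mathcal U$ are as in Assumption 2, $\dim\mathcal X=\infty$, and the singular values $\lambda_1\ge\lambda_2\ge\dots$ of $T$ satisfy $\log\lambda_{k+1}/\log\lambda_k\to1$.

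This covers polynomial decay as well as $\lambda_k=e^{-ck^2}$, and hence all three test problems of [14]. The next lemma, proved in Appendix A, finds the Brownian experiment inside (1.1).

**Lemma 3.2.** *Under Assumption 3 there is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal X$ with the following property. For all $\varphi\in\mathcal G$, all rationals $0<t_1<\dots<t_n$ and all $\eta>0$, there are $\sigma\in(0,\eta)$ and $u_0,\dots,u_n\in\mathcal U$ such that, for $i,j\ge1$,*
$$\langle\varphi,u_0\rangle<0,\qquad\langle T(u_i-u_0),T(u_j-u_0)\rangle=\sigma^2\min(t_i,t_j),\qquad r(u_j)>\sqrt{t_j}-\eta. \tag{3.4}$$

Call a curve $\beta:(0,\infty)\to[0,1]$ *attainable at level $\alpha$* for $\varphi$ if, for every sufficiently small $\sigma$, some level $\alpha$ test has power at least $\beta(r(u))$ whenever $r(u)>0$. The test is arbitrary and may depend on $\sigma$.

**Theorem 3.3.** *Let Assumption 3 hold. Let $\beta$ be lower semicontinuous or nondecreasing, and attainable at level $\alpha$ for some $\varphi\in\mathcal G$. For $c>1$, put $c^*=c\log\frac c{c-1}$. Then there is a stopping time $\tau$ with*
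$$\mathbb P[\tau<\infty]\le c^*\alpha,\qquad 1-\beta_\tau(r)\le c\,(1-\beta(r))\quad\text{for all }r>0.$$
*In particular, both factors can be taken equal to $e/(e-1)<1.582$, and $c^*\to1$ as $c\to\infty$.*

*Proof.* A nondecreasing $\beta$ may be replaced by its left-continuous version, because $\beta_\tau$ is right-continuous. So let $\beta$ be lower semicontinuous, and put $\epsilon(t)=1-\beta(\sqrt t)$.

*Step 1: the Bayes risk.* Fix rationals $0<t_1<\dots<t_n$ and weights $\pi_0,\dots,\pi_n\ge0$. For points as in (3.4), the likelihood ratios $\mathrm d\mathbb P_{u_j}/\mathrm d\mathbb P_{u_0}$ have, under $\mathbb P_{u_0}$, the joint law of $(\Lambda_{t_j})_j$. Also $\sqrt{t_j}-\eta<r(u_j)\le\sqrt{t_j}$. The weighted sum of the errors of any test is at least the Bayes risk. Letting $\eta\to0$, we obtain
$$\mathbb E\min(\pi_0,\Sigma_n)\le\pi_0\alpha+\sum_{j=1}^n\pi_j\epsilon(t_j),\qquad\text{where }\Sigma_k=\sum_{j=1}^k\pi_j\Lambda_{t_j}. \tag{3.5}$$

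*Step 2: a stopping rule.* We use the randomized ski rental strategy of [12]. Let $\Theta$ be independent of $W$ with $\mathbb P[\Theta>y]=c-(c-1)e^y$ for $0\le y\le c^*/c$. Direct integration gives
$$\mathbb P[\Theta<y]+\mathbb E\min(y,\Theta)=\min(c^*,cy),\qquad y\ge0.$$
Let $\tau'$ be the first $t_k$ with $\Sigma_k>\Theta$, and $\tau'=\infty$ if there is none. Then $\sum_{j\geq1}\pi_j\Lambda_{t_j}\mathbf 1\{\tau'>t_j\}\le\min(\Sigma_n,\Theta)$. Conditioning on $W$ and using (3.5) with $\pi_0=c^*/c$ gives
$$\mathbb P[\tau'\le t_n]+\sum_{j=1}^n\pi_j\mathbb E[\Lambda_{t_j};\tau'>t_j]\le c^*\alpha+c\sum_{j=1}^n\pi_j\epsilon(t_j). \tag{3.6}$$

*Step 3: compactness.* As in [3], we describe randomized stopping times by their conditional distribution functions. Let $\mathcal R$ consist of all families $(F_t)$, indexed by the positive rationals, such that $F_t$ is a function of $(W_{t'})_{t'\le t}$ and $0\le F_t\le F_{t''}\le1$ almost surely for $t\le t''$. This set is convex, and it is compact in the product of the weak $L^2$ topologies. Consider the closed constraints
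$$\mathbb EF_t\le c^*\alpha,\qquad\mathbb E[\Lambda_t(1-F_t)]\le c\,\epsilon(t). \tag{3.7}$$

They can be met on each finite grid $t_1<\dots<t_n$. Otherwise, the compact convex set of vectors
$$\big(\mathbb EF_{t_n},\ \mathbb E[\Lambda_{t_1}(1-F_{t_1})],\dots,\mathbb E[\Lambda_{t_n}(1-F_{t_n})]\big),\qquad F\in\mathcal R,$$
would be strictly separated from the orthant defined by (3.7). The separating weights are nonnegative. After a small perturbation and rescaling, the first of them equals $1$. This contradicts (3.6), with $F_t=\mathbb P[\tau'\le t\mid W]$.

By compactness, some $F\in\mathcal R$ satisfies (3.7) for all rational $t>0$. Let $\Theta'$ be uniform on $(0,1)$ and independent of $W$, and put $\tau=\inf\{t\in\mathbb Q_{>0}:F_t>\Theta'\}$. This is a stopping time of the usual augmentation of the filtration generated by $\Theta'$ and $W$. It satisfies $\mathbb P[\tau<\infty]=\sup_t\mathbb EF_t\le c^*\alpha$, and $1-\beta_\tau(\sqrt t)\le c\,\epsilon(t)$ for rational $t$. Right-continuity of $\beta_\tau$ and upper semicontinuity of $\epsilon$ extend this to all $t>0$. ∎

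Theorems 2.4 and 3.3 together determine how far the critical value in (2.1) must grow if one test is to serve all feature sizes.

**Corollary 3.4.** *Let $z:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing with $z(r)=O(\log r)$, and put*
$$I(z)=\int_1^\infty z(r)e^{-z(r)^2/2}\,\frac{\mathrm dr}r.$$

1. *If $I(z)<\infty$, there is $r_0=r_0(z,\alpha)$ such that in every problem satisfying Assumption 1, some level $\alpha$ MAP test has power at least $Q(r-z(r))$ whenever $r=r(u)>r_0$.*
2. *If $I(z)=\infty$ and Assumption 3 holds, the curve $Q(r-z(r))\mathbf 1\{r>r_0\}$ is not attainable for any $r_0\geq1$, $\alpha<1$ and $\varphi\in\mathcal G$.*

For example, if $z(r)^2=2\log\log r+a\log\log\log r$ for large $r$, the first case occurs exactly when $a>3$.

*Proof.* By Kolmogorov's integral test [4], the event that $W_t<\sqrt t\,z(\sqrt t)$ for all large $t$ has probability $1$ if $I(z)<\infty$, and probability $0$ otherwise.

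For the first part, stop at the first $t\ge r_0^2$ with $W_t\ge\sqrt t\,z(\sqrt t)$. For large $r_0$ this has level $\alpha$, and $\beta_\tau(r)\ge Q(r-z(r))$ for $r>r_0$. Theorem 2.4 applies.

For the second part, suppose that the curve is attainable. Take $\tau$ from Theorem 3.3, with $c$ so large that $c^*\alpha<1$. For large integers $j$, put $z_j=z(\sqrt j)\le\sqrt j$ and $b_j=\sqrt j\,z_j+2\log j$. Then
$$\mathbb P[\tau>j,\,W_j\ge b_j]\le e^{j/2-b_j}\,\mathbb E[\Lambda_j;\tau>j]\le c\,e^{j/2-b_j-(\sqrt j-z_j)^2/2}\le c\,j^{-2}.$$
By the Borel–Cantelli lemma, $W_j<b_j$ for all large $j$, almost surely on $\{\tau=\infty\}$. The oscillation of $W$ on $[j,j+1]$ is also almost surely below $\log j$ for large $j$.

Put $\tilde z=\sqrt{z^2+1}$. Since $\tilde z-z\ge1/(2\tilde z)$, we have $b_j+\log j\le\sqrt j\,\tilde z(\sqrt j)$ for large $j$. So with positive probability, $W_t<\sqrt t\,\tilde z(\sqrt t)$ for all large $t$. Hence $I(z)\le e^{1/2}I(\tilde z)<\infty$, a contradiction. ∎

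Fixed Gaussian priors cannot retain even a fixed fraction of the minimax signal.

**Corollary 3.5.** *Let Assumption 3 hold, and let $\varphi\in\mathcal G$ and $a,r_0>0$. There are arbitrarily small $\sigma$ for which no regularized test of level $\alpha$ has power at least $Q(Q^{-1}(\alpha)+a\,r(u))$ at all $u$ with $r(u)\ge r_0$. By (1.3), this includes all MAP tests with a fixed Gaussian prior.*

*Proof.* Apply Lemma 3.2 with $n>12/a^2$, $t_j=4^jt_*$ for a rational $t_*\ge r_0^2$, and $\eta\le\sqrt{t_*}$. Then $r(u_j)\ge\sqrt{t_j}/2\ge r_0$. The unit vectors $g_j=T(u_j-u_0)/(\sigma\sqrt{t_j})$ have Gram matrix $(2^{-|i-j|})$, whose norm is at most $3$. For any unit probe $\Phi$, some $j$ therefore has $\langle\Phi,g_j\rangle\le\sqrt{3/n}<a/2$. The test has size at most $\alpha$ at $u_0$, so its power at $u_j$ is below $Q(Q^{-1}(\alpha)+a\sqrt{t_j}/2)$. ∎

### 3.3 A posteriori choice of the prior

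The prior of Theorem 2.4 is not given in closed form. Bounds of the special form $Q(r-z(r))$ can also be reached explicitly, by choosing among the Gaussian priors of Theorem 2.1.

Let $\Xi$ be a finite or countable set of values $\xi\le\bar\xi$ with $r_\xi=\delta(\xi)/\sigma>0$. Let $g_\xi$ be the element of least norm in $T(\mathcal U_\xi-\mathcal U_H)$, and put
$$\Phi_\xi=\frac{g_\xi}{\|g_\xi\|},\qquad X_\xi=\frac1\sigma\Big(Y(\Phi_\xi)-\max_{u\in\mathcal U_H}\langle Tu,\Phi_\xi\rangle\Big).$$

**Theorem 3.6.** *Let Assumption 1 hold, and let $z:(0,\infty)\to\mathbb R\cup\{\infty\}$ satisfy*
$$\mathbb P\big[W_{r_\xi^2}>r_\xi z(r_\xi)\text{ for some }\xi\in\Xi\big]\le\alpha.$$
*Then the test that rejects if $\sup_{\xi\in\Xi}(X_\xi-z(r_\xi))>0$ has level $\alpha$. For every $\xi\in\Xi$, its power on $\mathcal U_\xi$ is at least $Q(r_\xi-z(r_\xi))$.*

*Proof.* On $\mathcal U_\xi$, the variable $X_\xi$ is normal with variance $1$ and mean at least $r_\xi$. This gives the power.

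Under the hypothesis, $X_\xi\le Z(\Phi_\xi)$. For $\xi\le\xi'$ we have $g_{\xi'}\in T(\mathcal U_\xi-\mathcal U_H)$, so the projection inequality gives $\langle g_\xi,g_{\xi'}\rangle\ge\|g_\xi\|^2$. Hence
$$\langle\Phi_\xi,\Phi_{\xi'}\rangle\ge\frac{r_\xi}{r_{\xi'}}=\operatorname{Cov}\Big(\frac{W_{r_\xi^2}}{r_\xi},\frac{W_{r_{\xi'}^2}}{r_{\xi'}}\Big).$$
By Slepian's inequality [18], raising the correlations of a standardized Gaussian vector does not raise the probability that some coordinate exceeds its threshold. Apply this to finite sets increasing to $\Xi$. ∎

By (3.3), we may take $z(r)=z_\alpha(r)$ where $r\ge z_\alpha(r)$, and $z=\infty$ elsewhere. For dense $\Xi$, continuity then gives power at least $Q(r-z_\alpha(r))$ whenever $r=r(u)>z_\alpha(r)$. For finite $\Xi$, the procedure maximizes $X_\xi-z(r_\xi)$ and applies the corresponding Gaussian MAP test to the same data.

**Remark 3.7.** Under Assumption 2, these probes are of Tikhonov type. A closest pair can be moved along its connecting segment until $\langle\psi,w_0\rangle=0$ and $\langle\psi,w_1\rangle=\xi$. The differences of pairs in the unit ball with these two values form the set
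$$\Big\{h:\langle\psi,h\rangle=\xi,\ \|h\|^2\le2+2\sqrt{1-\xi^2/\|\psi\|^2}\Big\}.$$
Slater's condition holds, so the minimizer of $\|Sh\|$ on this set satisfies $(S^*S+\kappa\,\mathrm{Id})h=a\psi$ with $\kappa\ge0$ and $a>0$. Thus $\Phi_\xi$ is a multiple of the probe (1.3) for $C_0=\gamma^2(T^*T)^\nu$ with $\gamma^2=\rho^2\sigma^2/\kappa$. This $C_0$ is a prior covariance whenever it is trace class, and $\kappa=0$ gives the unregularized probe.

The test of Theorem 3.6 is therefore a variant of the one sample MAP test in [14, Section 3.2]. It uses the exact maximal mean under $H$, and its penalty $z(r_\xi)$ enters both the selection and the threshold.

## 4 Conclusion and outlook

Every power curve of a sequential Brownian test is guaranteed by a MAP test with one fixed prior. For generic features under a spectral source condition, these are all the attainable curves, up to a factor $e/(e-1)$ in the error probabilities. Fixed Gaussian priors fall short, while Gaussian priors chosen from the data attain the sharp iterated logarithm bound.

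Several questions remain. We do not know the best factor in Theorem 3.3, and features outside $\mathcal G$ may admit better curves. The numerical computation of the prior in Theorem 2.4 has not been studied. Finally, Theorem 3.6 does not cover the particular penalty used in the simulations of [14].

## Appendix A Proof from Section 3

*Proof of Lemma 3.2.* Fix the grid and a rational $\eta>0$. Let $O$ be the set of all $\varphi$ for which $\sigma<\eta$ and points satisfying (3.4) exist. By Baire's theorem, it suffices to show that $O$ is open and dense.

*Openness.* Keep $\sigma$ and the points fixed. As a function of $\varphi$,
$$\sigma r(u_j)=\min\{\|T(u-u')\|:u,u'\in\mathcal U,\ \langle\varphi,u'\rangle\le0,\ \langle\varphi,u-u_j\rangle\ge0\}$$
is lower semicontinuous. Indeed, along a norm convergent sequence of features, minimizing pairs have weak limit points, and these are feasible for the limit. So both strict inequalities in (3.4) persist under small changes of $\varphi$.

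*Density.* Let $(\lambda_k,e_k,f_k)$ be a singular system of $T$. Let $\varphi^0\ne0$ be a finite linear combination of the $e_k$, and put $\psi^0=\rho(T^*T)^{\nu/2}\varphi^0$. Note that $\psi^0\in\operatorname{ran}S^*$. We construct elements of $O$ that converge to $\varphi^0$ as a parameter $N$ tends to infinity. All asymptotic notation refers to this limit.

Put $t_0=0$, $a_j=\sqrt{t_j-t_{j-1}}$ and $\zeta=1/(8n(1+\nu))$. By Assumption 3, there are indices $k_1,\dots,k_n$ with
$$l_j:=\lambda_{k_j}=\exp\big(-(1-(j-1)\zeta+o(1))N\big).$$
For large $N$, these indices are distinct and do not occur in $\varphi^0$. Define
$$q=\sum_{j=1}^nq_je_{k_j},\qquad q_j=\frac{\bar\sigma a_j}{2\rho\,l_j^{1+\nu}},\qquad\varepsilon=l_1^{\nu+1/2},\qquad\sigma=(1-\varepsilon)\bar\sigma,$$
where $\bar\sigma>0$ is chosen so that $\|q\|=1$. Then $q_{j+1}=o(q_j)$, $q_1\to1$ and $\sigma=O(l_1^{1+\nu})\to0$. The choice of $\zeta$ gives $q_n^2\ge l_1^{1/4}$ for large $N$. Hence
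$$\varepsilon+\sigma/\varepsilon=O(l_1^{1/2})=o(q_n^2). \tag{A.1}$$

Take $\varphi=\varphi^0+\varepsilon\rho^{-1}(T^*T)^{-\nu/2}q$. Then $\psi=\psi^0+\varepsilon q$ and $\|\varphi-\varphi^0\|\le l_1^{1/2}/\rho\to0$. For $j=0,\dots,n$, let
$$w_j=(1-\varepsilon)\Big(\sum_{i\le j}q_ie_{k_i}-\sum_{i>j}q_ie_{k_i}\Big)+\varepsilon(1-2\varepsilon)\frac{\psi^0}{\|\psi^0\|^2},\qquad u_j=\rho(T^*T)^{\nu/2}w_j.$$
For large $N$ we have $\|w_j\|^2\le(1-\varepsilon)^2+\varepsilon^2/\|\psi^0\|^2\le1$, so $u_j\in\mathcal U$. Moreover,
$$\langle\varphi,u_0\rangle=-\varepsilon^2,\qquad T(u_j-u_0)=\sigma\sum_{i\le j}a_if_{k_i}.$$
This gives the first two conditions in (3.4).

For the third, fix $j\ge1$ and put $\xi_j=\langle\varphi,u_j\rangle$. By (A.1),
$$\xi_j\ge2\varepsilon\Big(1-2\varepsilon-\sum_{i>j}q_i^2\Big)=2\varepsilon\big(1-o(q_j^2)\big).$$
Let $h$ be half the difference, in the coordinates $w$, of a pair realizing $\delta(\xi_j)$. Then
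$$\|h\|\le1,\qquad\langle\psi,h\rangle\ge\xi_j/2,\qquad2\|Sh\|=\delta(\xi_j)\le\|T(u_j-u_0)\|=\sigma\sqrt{t_j}.$$
Since $\psi^0\in\operatorname{ran}S^*$, it follows that $\langle\psi^0,h\rangle=O(\sigma)$. By (A.1) again, $\langle q,h\rangle\ge1-o(q_j^2)$. Hence $\|h-q\|^2\le2-2\langle q,h\rangle=o(q_j^2)$, and so $\langle h,e_{k_i}\rangle=(1+o(1))q_i$ for all $i\le j$. We conclude that
$$\delta(\xi_j)^2\ge4\rho^2\sum_{i\le j}l_i^{2+2\nu}\langle h,e_{k_i}\rangle^2=(1+o(1))\,\sigma^2t_j.$$
Thus $r(u_j)\to\sqrt{t_j}$, and $\varphi\in O$ for large $N$. ∎
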